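# The memory cost of low-rank adaptivity in online learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Sketched second-order methods store $O(\tau d)$ numbers in order to remove the top $\tau$ eigenvalues of $d$-dimensional data from their regret. We show that this memory is necessary for every algorithm, even when the data are independent of the algorithm, and we identify the rate attainable with less. Consider $T$ rounds of noiseless regression with the absolute loss, and let $\Delta$ bound the sum of the remaining eigenvalues. With $\widetilde O(\tau d)$ bits, regret $O(\tau\log T+\sqrt\Delta)$ is known to be possible. We prove that, at polynomial horizons, any algorithm with at most $\tau d/4000$ bits has regret $\Omega(\sqrt{\tau/d}\,(T\Delta)^{1/4})$. We also give an algorithm with regret $\widetilde O(\sqrt\tau\,(T\Delta)^{1/4}+\tau)$ whose space and time per round are $\widetilde O(d+\tau^2)$. For $\tau\le\sqrt d$, this is the cost of diagonal ADAGRAD up to logarithms. The algorithm extends to all convex Lipschitz losses of a linear prediction.

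**Keywords** Online learning · Adaptive methods · Random projection · Memory lower bounds

## 1 Introduction

Adaptive online methods use the geometry of past examples to choose their updates [8]. The diagonal version of ADAGRAD (ADA-DIAG) stores $O(d)$ numbers but ignores correlations between coordinates. The full-matrix version (ADA-FULL) exploits them and stores $d^2$ numbers. Wan and Zhang [22] asked whether one method can be as cheap as the first and as effective as the second. Their algorithms, like most later ones, keep a sketch of $\tau$ vectors and so need $\tau$ times the space of ADA-DIAG.

Is this factor necessary? Space lower bounds for matrix sketching [11] do not decide the question, because a learner need not approximate any matrix. The question is most delicate under the assumption made in [22], that the data are independent of the algorithm. If such data have rank exactly $\tau$, one can project them to $\widetilde O(\tau)$ dimensions and run a full-matrix method there. This suggests that $\tau^2$ numbers and a few vectors might always replace the sketch.

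We show that this fails as soon as the data have a small spectral tail. We use the model of the synthetic experiment in [22], namely noiseless linear labels and the absolute loss, with an arbitrary fixed sequence of features. Let $\Delta\ge1$ bound the sum of all but the top $\tau$ eigenvalues of $\sum_tx_tx_t^\top$. Table 1 summarizes the results.

**Table 1** Regret for $\tau\le d^{1-\gamma}$ and $d^2\le T\le d^K$, where $\gamma$ and $K$ are arbitrary constants

| Algorithm | Bits of memory | Regret |
|---|---|---|
| Gradient descent (known) | $\widetilde O(d)$ | $O(\sqrt T)$ |
| ADA-RDP (Theorem 1) | $\widetilde O(d+\tau^2)$ | $\widetilde O(\sqrt\tau\,(T\Delta)^{1/4})$ |
| Any algorithm (Theorem 3) | at most $\tau d/4000$ | $\Omega(\sqrt{\tau/d}\,(T\Delta)^{1/4})$ |
| Sketched Newton step [12] | $\widetilde O(\tau d)$ | $O(\tau\log T+\sqrt\Delta)$ |

The two new bounds differ by a factor $\widetilde O(\sqrt d)$, so they determine the exponents of $T$ and $\Delta$. For example, take $\Delta=1$, $\tau=\sqrt d$ and $K$ large. Nearly linear memory then reduces the growth of the regret from $T^{1/2}$ to $T^{1/4}$. More memory does not change this exponent until there is room for the sketch, at which point the growth becomes logarithmic.

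## 2 Related work

**Sketched adaptive methods** Wan and Zhang [22] apply random projections to gradients (ADA-GP) or to data (ADA-DP). They analyze the latter, with a bound that contains an approximation error summed over all rounds. Frequent directions [11] gives bounds governed by the spectral tail for the online Newton step [12], ADAGRAD [10, 21] and MetaGrad [9]. All of these methods store $\Omega(\tau d)$ numbers. CompAdaGrad [14] uses a full matrix inside one fixed random subspace, and Cutkosky and Sarlós [5] obtain full-matrix bounds in linear space on certain sequences. Neither guarantees to remove the top eigenvalues of arbitrary data.

**Random projection** Our algorithm uses the randomized Hadamard transform [1, 4, 19] and dual random projection [23], which lifts a solution from the projected space to the original one. Restarts of a second-order learner after a change of embedding appear in [3]. Performing the lift in one pass normally takes $\tau d$ numbers. We perform it on one random block of coordinates, which is kept out of the predictions until the restart.

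**Memory lower bounds** Quadratic bounds are known for streaming linear prediction [6] and for high-precision Gaussian regression [16, 18]. Placed in a $\tau$-dimensional subspace, those instances constrain only memory below about $\tau^2$. Lower bounds for convex optimization and feasibility [2, 13, 15] use oracles that respond to the algorithm's queries. Adaptivity of the input can change memory requirements exponentially, as it does for prediction with experts [17].

Our proof borrows three ideas from this literature:

- Nested periods of random subspaces come from Blanchard [2].
- Charging memory for many independent vectors orthogonal to a hidden matrix comes from Marsden et al. [13].
- Controlling the precision gained from a block of measurements by high moments and replicas follows [16, 18].

Lemma 3 is a version of the last idea for blocks that reveal almost all dimensions. We combine these ideas so that the tail forces the learner to move, while the leading directions make each move costly.

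## 3 Online learning with less memory than a sketch

This section presents the algorithm and the bounds. Appendix A contains the proofs.

### 3.1 Problem setting

The vectors $x_1,\dots,x_T\in\mathbb R^d$ are fixed before the game, and $d,T\ge2$. In round $t$ the learner chooses any $\beta_t\in\mathbb R^d$. It then observes $x_t$ and a convex function $l_t$, and pays $l_t(\beta_t^\top x_t)$. Its regret against $\beta_*$ is
$$R(T)=\sum_{t=1}^T l_t(\beta_t^\top x_t)-\sum_{t=1}^T l_t(\beta_*^\top x_t).$$
Let $X_T=\sum_tx_tx_t^\top$. Throughout, $1\le\tau\le d$, $1\le\Delta\le T$, and
$$\|x_t\|\le1,\qquad \|\beta_*\|\le1,\qquad \sum_{i>\tau}\lambda_i(X_T)\le\Delta. \tag{1}$$
In *noiseless regression*, $l_t(p)=|p-y_t|$ with $y_t=\beta_*^\top x_t$, so the regret is the total loss.

An *$M$-bit learner* carries a state in $\{0,1\}^M$ between rounds. Its action is a function of the state. Its next state is a function of the state and $(x_t,y_t)$. These functions may be any measurable maps, and may depend on $t$ and on a random string that is not charged to memory.

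We write $\|\cdot\|$ for the Euclidean or spectral norm, $\lambda_i$ for the $i$-th largest eigenvalue, and $P_V$ for the orthogonal projection onto $V$. We put $\ell=\log(dT)$, and $\widetilde O$ hides powers of $\ell$. For a parameter $\mu>0$, the effective rank of $S\succeq0$ is $\tilde r(S)=\operatorname{tr}\big(S(S+\mu I)^{-1}\big)$.

### 3.2 The proposed ADA-RDP method

Pad the data so that $d$ is a power of two, and let $m=\lceil c_0(\tau+\ell)\ell\rceil$ for a large absolute constant $c_0$. A *projection* is a matrix $\Pi=\sqrt{d/m}\,EHD$. Here $D$ is diagonal with independent random signs, $H$ is the orthogonal Hadamard matrix, and $E$ selects $m$ rows uniformly with replacement. Also fix a partition of the coordinates into $m$ blocks of size at most $\lceil d/m\rceil$.

The method keeps a center $w\in\mathbb R^d$ and works in epochs. Within an epoch, it fits the residuals $y_t-w^\top x_t$ by ridge regression on the features $\Pi x_t$. It stops the epoch before the effective rank becomes too large for the projection. It then transfers the fitted correction to one random block of $w$ and discards everything else. We call it adaptive online learning with restarted data projection (ADA-RDP).

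**Algorithm 1** ADA-RDP

Input: $\tau$ and $\lambda\ge\mu>0$. Set $w=0$ and repeat the following epoch until round $T$.

1. Draw a new projection $\Pi$ and a uniformly random block $\mathcal I$. Set $S\in\mathbb R^{m\times m}$, $q\in\mathbb R^m$, $B\in\mathbb R^{\mathcal I\times m}$ and $p\in\mathbb R^{\mathcal I}$ to zero.
2. While $\tilde r(S)<2\tau$, play one round:
   - Play $\beta_t=w+\Pi^\top(S+\lambda I)^{-1}q$ and receive $(x_t,y_t)$.
   - Set $z_t=\Pi x_t$ and $b_t=y_t-w^\top x_t$.
   - Update $S\leftarrow S+z_tz_t^\top$ and $q\leftarrow q+b_tz_t$.
   - Update $B\leftarrow B+(x_t)_{\mathcal I}z_t^\top$ and $p\leftarrow p+b_t(x_t)_{\mathcal I}$.
3. Set $w_{\mathcal I}\leftarrow w_{\mathcal I}+\frac1{2\lambda}\big(p-B(S+\lambda I)^{-1}q\big)$, and project $w$ onto the unit ball.

**Remark** The matrix $B$ has at most $d+m$ entries, and $\Pi$ is described by $d$ signs and $m$ indices. The method therefore stores $O(d+m^2)$ numbers. With the fast Hadamard transform and rank-one inverse updates, every round takes $O(d\log d+m^2)$ arithmetic operations.

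**Theorem 1** *For noiseless regression under (1), ADA-RDP with $\lambda=\mu=\sqrt{\Delta/T}$ satisfies*
$$\mathbb E\,R(T)=O\Big(\sqrt{m\ell}\,\big((T\Delta)^{1/4}+\sqrt\tau\big)\Big).$$
*A rounded version has the same guarantee and uses $O((d+m^2)\ell)$ bits.*

For general losses, we give the algorithm the labels $y_t=-l_t'(\beta_t^\top x_t)/\eta$, where $l_t'$ is a subgradient.

**Theorem 2** *Let each $l_t$ be convex and 1-Lipschitz, possibly chosen after seeing $\beta_1,\dots,\beta_t$. Let $m\le Q\le T$, and set $\lambda=Q/m$, $\mu=\sqrt{\lambda\Delta/T}$ and $\eta=\sqrt{(\tau+\Delta/\mu)/Q}$. Under (1), for every fixed $\beta_*$ with $\beta_*^\top X_T\beta_*\le Q$,*
$$\mathbb E\,R(T)=O\Big(\ell\,\big(\sqrt{\tau Q}+(mQT\Delta)^{1/4}\big)\Big).$$

**Remark** The first term is the usual full-matrix bound for data of rank $\tau$. It depends on the size of the comparator's predictions and not on the leading eigenvalues.

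### 3.3 A lower bound for all algorithms

Our main result is that the fourth root cannot be avoided without the memory of a sketch.

**Theorem 3** *For every $\gamma\in(0,1)$ and $K\ge2$ there are $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $\tau\le d^{1-\gamma}$, $d^2\le T\le d^K$ and $1\le\Delta\le T$. For every $M$-bit learner with $M\le\tau d/4000$, there is a fixed noiseless regression sequence satisfying (1) on which*
$$\mathbb E\,R(T)\ge c\,\sqrt{\tau/d}\;(T\Delta)^{1/4}.$$

**Remark** The hard sequences satisfy $\beta_*^\top X_T\beta_*\le\Delta$. Hence the factor $T^{1/4}$ in Theorem 2 is also unavoidable below this memory.

The threshold $\tau d$ is tight up to a logarithm. The following is the bound of Luo et al. [12], adapted to our protocol.

**Proposition 1** *For noiseless regression under (1), a learner with $O(\tau d\ell)$ bits achieves $R(T)=O(\tau\log T+\sqrt\Delta)$.*

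Thus $\widetilde\Theta(\tau d)$ bits are necessary and sufficient for the regret guarantee of a rank-$\tau$ sketch, for all $\tau\le d^{1-\gamma}$. Necessity persists if the guarantee is weakened to any fixed polynomial in $d$, $\Delta$ and $\log T$. To see this, take $\Delta=1$ and $K$ large in Theorem 3.

## 4 Conclusions and future work

Independence of the data does not make the sketch dispensable. Below a constant fraction of $\tau d$ bits, the regret grows as $(T\Delta)^{1/4}$. This rate is already attained with $\widetilde O(d+\tau^2)$ space and time per round.

The factor $\widetilde O(\sqrt d)$ between Theorems 1 and 3 remains open, and the algorithm is tuned with knowledge of $\tau$, $\Delta$ and $T$. The lower bound uses the absolute loss and the standard order of play, in which $\beta_t$ precedes $x_t$. It does not cover smooth losses or forecasters that see $x_t$ first.

## A Theoretical analysis

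### A.1 Supporting results

We use four standard facts.

**(F1)** [7] Let $G$ be an $a\times b$ standard Gaussian matrix and let $t>0$. Then $\|G\|>\sqrt a+\sqrt b+t$ has probability at most $e^{-t^2/2}$. For $a\ge b$, so does $\sigma_{\min}(G)<\sqrt a-\sqrt b-t$.

**(F2)** [19] If $f$ is convex and $L$-Lipschitz and $\varepsilon$ is a vector of independent random signs, then $\Pr(f(\varepsilon)\ge\mathbb Ef+Lt)\le e^{-t^2/8}$.

**(F3)** (Matrix Bernstein [20]) Let $W_1,\dots,W_m$ be i.i.d. $j\times j$ matrices with $0\preceq W_i\preceq LI$ and $\|\mathbb EW_i\|\le1\le L$. Their average is within $1/2$ of $\mathbb EW_i$ in norm, except with probability $2je^{-m/(10L)}$.

**(F4)** Suppose an event has probability at most $2^{-j}$ under the product of the marginals of $(Y,Y')$. Then its probability under the joint law is at most $(I(Y;Y')+1)/j$, with information measured in bits. This is data processing for relative entropy.

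For one epoch of Algorithm 1, let $C$ be the matrix with rows $x_t^\top$, and let $Z=C\Pi^\top$. Define
$$e_t=y_t-\beta_t^\top x_t,\qquad h_t=z_t^\top(S+\lambda I)^{-1}z_t,$$
where $S$ is taken before the update in round $t$. The epochs and the numbers $h_t$ depend only on the features and the projections.

**Lemma 1** *Let $T^{-1/2}\le\mu\le\lambda$. With probability at least $1-(dT)^{-3}$ over the projections, every epoch satisfies $CC^\top\preceq2ZZ^\top+\mu I$, and*
$$\sum_{t=1}^Th_t=O\big((1+1/\lambda)(\tau+\Delta/\mu)\,\ell\big).$$

**Lemma 2** *Fix projections for which the conclusion of Lemma 1 holds, and allow $y_t$ to depend on $\beta_1,\dots,\beta_t$. For every fixed $u$ with $\|u\|\le1$,*
$$\mathbb E\sum_t\frac{e_t^2}{1+h_t}\le\Big(1+\frac\mu\lambda\Big)\Big(\mathbb E\sum_t(y_t-u^\top x_t)^2+2m\lambda\Big).$$

The lower bound needs a measure of how precisely a state locates an unknown vector. For $f:\mathbb R^D\to[0,1]$, define
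$$[f]_s=\sup_{z\in\mathbb R^D,\ r>0}r^s\,\mathbb Ef(z+r\xi),\qquad \xi\sim\mathcal N(0,I_D).$$
If $f(u)$ depends only on $P_Uu$, then $[f]_s$ is the same whether it is computed in $U$ or in $\mathbb R^D$.

**Lemma 3** *Let $s\ge2$ be even and $D\ge\max(16s,45)$. Let $V$ be a uniformly random subspace of $\mathbb R^D$ of codimension $4s$. Let a state $\sigma\in\{0,1\}^M$ be drawn from any distribution determined by $(V,P_Vu)$. Given fixed functions $f_\sigma:\mathbb R^D\to[0,1]$, put $f(u)=\mathbb E_{V,\sigma}f_\sigma(u)$. Then*
$$[f]_s\le\Big(2^{15+M/s^2}\sqrt{D/s}\Big)^s\max_\sigma[f_\sigma]_s.$$

### A.2 Proof of Theorem 1

A ridge solution with residual vector $b$ has norm at most $\|b\|/\sqrt\lambda$, and $\|\Pi\|\le\sqrt d$. Under the parameters of either Theorem 1 or Theorem 2, it follows that always
$$\|\beta_t\|\le1+2\sqrt d\,T. \tag{2}$$
The failure event of Lemma 1 therefore adds $O(1)$ to the expected regret. We condition on projections outside this event.

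Lemma 2 with $u=\beta_*$ gives $\mathbb E\sum_te_t^2/(1+h_t)\le4m\lambda$. By Cauchy–Schwarz, Lemma 1 and $\lambda\le1$,
$$\Big(\mathbb E\sum_t|e_t|\Big)^2\le4m\lambda\Big(T+\sum_th_t\Big)=O\big(m\ell\,(\lambda T+\tau+\Delta/\lambda)\big).$$
Substituting $\lambda=\sqrt{\Delta/T}$ proves the regret bound.

For the bit count, round the entries of $x_t$, $y_t$ and each new $w$ toward zero, to multiples of $(dT)^{-c_1}$ for a large constant $c_1$. The norm bounds are preserved, and the spectral tail stays below $2\Delta$. The label errors, and the errors in the potential $\|w-u\|^2$ used in Section A.7, add at most $\lambda$ to the bound of Lemma 2. By (2), rounding the examples changes the total loss of the actions by $O(1)$. The entries of $\Pi$ are $\pm m^{-1/2}$, so each entry of $S,q,B,p$ can be stored exactly in $O(\ell)$ bits, up to a known scale. ∎

### A.3 Proof of Theorem 2

Condition on the projections as above. Write $\hat y_t=\beta_t^\top x_t$ and $y_t^*=\beta_*^\top x_t$. By convexity, $R(T)\le\eta\sum_ty_t(y_t^*-\hat y_t)$. Completing a square gives
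$$\frac{e_t^2}{1+h_t}\ge2y_te_t-(1+h_t)y_t^2=y_t^2-2y_t\hat y_t-h_ty_t^2,$$
and hence
$$2y_t(y_t^*-\hat y_t)\le\frac{e_t^2}{1+h_t}-(y_t-y_t^*)^2+(y_t^*)^2+h_ty_t^2.$$
We have $|y_t|\le1/\eta$ and $\sum_t(y_t-y_t^*)^2\le2T/\eta^2+2Q$. Summing and applying Lemma 2 with $\mu\le\lambda$, we obtain
$$\mathbb E\,R(T)\le\frac\eta2(3Q+4m\lambda)+\frac1{2\eta}\Big(\frac{2\mu T}{\lambda}+\sum_th_t\Big).$$
Now $m\lambda=Q$, $\lambda\ge1$ and $\mu T/\lambda=\Delta/\mu=\sqrt{mT\Delta/Q}$. By Lemma 1, the right side is $O(\eta Q+\ell(\tau+\Delta/\mu)/\eta)$. The choice of $\eta$ finishes the proof. ∎

### A.4 Proof of Theorem 3

We construct a distribution on sequences that does not depend on the learner. We may therefore fix the learner's random string. If the learner is undefined on inputs that violate (1), extend it arbitrarily. Throughout, $d$ is large in terms of $\gamma$ and $K$.

Most examples will be small vectors that carry information about an unknown $u$. The learner cannot retain $u$ accurately, so it can fit them only by moving in new directions. The remaining examples are rare tests of $\tau$ fixed linear constraints. The learner cannot make these moves and still satisfy the constraints.

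**Parameters.** Put
$$n=d-\tau,\qquad n_0=\lfloor n/100\rfloor,\qquad \epsilon=\sqrt{\Delta/T},\qquad b=2\lceil1/\epsilon\rceil,\qquad L_0=\frac{\sqrt{T\Delta}}{4\tau},$$
$$J=\lceil2K/\gamma\rceil,\qquad k=\lfloor L_0^{1/J}\rfloor-1,\qquad s=2\Big\lfloor\frac n{64k}\Big\rfloor,\qquad \Lambda=2^{23}\sqrt k,\qquad \rho=\frac{\Lambda^{-J}}{400}.$$
Since $d^\gamma/4\le L_0\le d^K$, we have $\max(4,L_0^{1/J}/2)\le k\le d^{\gamma/2}$. Also $n\ge d/2$ and $n/(64k)\le s\le n_0$. Finally, $M/s^2\le128^2\tau k^2/(4000d)\le5$. Thus the factor in Lemma 3 is at most $\Lambda^s$ whenever $D\le n$.

**The sequence.** Draw $u\sim\mathcal N(0,I_n/(32n))$. Independently, draw a standard Gaussian matrix $A\in\mathbb R^{\tau\times n}$ with rows $a_1,\dots,a_\tau$. All labels are generated by
$$\beta_*=(u,\,-Au/\sqrt n)\in\mathbb R^n\times\mathbb R^\tau.$$

Consider the tree whose nodes are the tuples $(j_1,\dots,j_i)$ of nonnegative integers with $i\le k$ and sum at most $J$. Assign $\mathbb R^n$ to the root. Assign to each child, independently, a uniformly random subspace of codimension $4s$ in the subspace of its parent. All these subspaces have dimension at least $7n/8$. The number of leaves is $L=\binom{k+J}{J}$, and
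$$k^J/J!\le L\le(k+1)^J\le L_0.$$

Visit the leaves in lexicographic order, with one *phase* per leaf. For a leaf with subspace $U$, draw a uniformly random $n_0$-dimensional subspace $N\subset U$, and let $V$ be its orthogonal complement in $U$. The phase consists of $\tau$ *segments* of $b$ rounds. In segment $i$:

- One uniformly random round is a *test*. Its feature is $\frac14(a_i/\sqrt n,\mathbf e_i)$, where $\mathbf e_i$ is the $i$-th basis vector. Its label is $0$.
- Every other round has feature $(\epsilon\theta,0)$ and label $\epsilon\,\theta^\top u$, where $\theta$ is a fresh uniform unit vector in $V$.

This uses $L\tau b\le T$ rounds. Fill the rest with zero vectors.

Let $\mathcal G$ be the event that $\|u\|\le1/4$ and $\|A\|\le3\sqrt n$. By (F1), $\Pr(\mathcal G)\ge3/4$. On $\mathcal G$, the features and $\beta_*$ have norm at most one. The tests contribute a matrix of rank at most $\tau$ to $X_T$, and the other rounds contribute trace at most $T\epsilon^2=\Delta$. Hence (1) holds on $\mathcal G$, and so does $\beta_*^\top X_T\beta_*\le\Delta$.

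Fix a phase, a segment $i$ and a position $j\le b/2$. Draw a vector $\theta$ in advance for every round. Let $(v,v')\in\mathbb R^n\times\mathbb R^\tau$ be the action that the learner would take at position $j$ if the test of segment $i$ had not yet occurred. This action is a function of:

- the state $\sigma$ at the start of the phase;
- the rows $a_1,\dots,a_{i-1}$ and the vector $P_Vu$;
- the phase randomness, meaning $N$, the earlier vectors $\theta$, and the test positions in earlier segments.

**Step 1: the learner does not know $P_Nu$.** We claim that
$$\Pr\big(\|P_N(v-u)\|<\rho\big)\le1/8. \tag{3}$$
Condition on $A$ and on the subspaces along the path from the root to the current leaf. Let $f_\sigma(u)$ be the probability of the event in (3) when the phase is started in a prescribed state $\sigma$.

Suppose $u=z+r\xi$. Given $N$, the vector $P_Nu$ is independent of $v$ and has density at most $(2\pi r^2)^{-n_0/2}$. The unit ball of $N$ has volume at most $(2\pi e/n_0)^{n_0/2}$. Therefore
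$$\mathbb Ef_\sigma(z+r\xi)\le\min\Big\{1,\Big(\frac{2\rho}{r\sqrt{n_0}}\Big)^{n_0}\Big\}\le\Big(\frac{2\rho}{r\sqrt{n_0}}\Big)^s.$$
That is, $[f_\sigma]_s\le(2\rho/\sqrt{n_0})^s$ for every $\sigma$.

Let the current leaf be $(j_1,\dots,j_k)$. The earlier phases form $j_1+\dots+j_k\le J$ consecutive blocks, one for the subtree of each earlier sibling of a node on the path. Consider one block. Let $V'$ be the subspace at its root and $U'$ the subspace at its parent. Three properties hold under our conditioning.

- The subspace $V'$ is uniform of codimension $4s$ in $U'$.
- For a fixed entering state, the law of the state leaving the block is determined by $(V',P_{V'}u)$.
- For a prescribed leaving state, the probability of the event in (3) is a function of $P_{U'}u$ alone and does not involve $V'$.

So Lemma 3 applies in $U'$. Apply it to the blocks from last to first. The resulting function $f$ for the initial state satisfies $[f]_s\le(2\Lambda^J\rho/\sqrt{n_0})^s$. Taking $z=0$ and $r=(32n)^{-1/2}$ bounds the probability in (3) by
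$$\big(2\Lambda^J\rho\sqrt{32n/n_0}\big)^s\le0.3^s\le1/8.$$

**Step 2: a new direction fails the test.** Let $\mathcal S_i$ be the event that
$$\|P_N(v-u)\|\ge\rho,\qquad\|P_V(v-u)\|\le\rho/4,\qquad|a_i^\top v+\sqrt n\,v_i'|\le\rho/200. \tag{4}$$
We claim that, for the fixed phase and position $j$,
$$\frac1\tau\sum_{i=1}^\tau\Pr(\mathcal S_i)\le1/8. \tag{5}$$

Fix $Y=(\sigma,a_1,\dots,a_{i-1},u,U)$. Let $g_Y(a)$ be the probability of (4) over the phase randomness, with $a_i$ replaced by $a$. Given $U$, this randomness is independent of $(Y,a_i)$. Hence $\Pr(\mathcal S_i)=\mathbb E\,g_Y(a_i)$.

First let $a\sim\mathcal N(0,I_n)$ be independent of $Y$. Run $n_0$ independent trials of the phase randomness, with subspaces $N_h$ and actions $(v_h,v_h')$. Then $\mathbb E_a\,g_Y(a)^{n_0}$ is the probability that (4) holds in every trial. For trial $h$, let
$$W=\operatorname{span}(u,v_1,\dots,v_{h-1}),\qquad W'=P_UW.$$
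Both have dimension at most $n_0$. Condition on the earlier trials and on $P_Wa$, which together determine whether those trials satisfied (4).

Write $N_h$ as the range of a standard Gaussian matrix $G$ with $n_0$ columns in $U$. By (F1), except with probability $2e^{-n/200}$, we have $\|P_{W'}G\|\le0.3\sqrt n$ and $\sigma_{\min}(G)\ge0.7\sqrt n$. In that case $\operatorname{dist}(x,W')\ge\|x\|/2$ for every $x\in N_h$. The first two conditions of (4) then imply
$$\operatorname{dist}(v_h,W)=\operatorname{dist}(v_h-u,W)\ge\operatorname{dist}\big(P_U(v_h-u),W'\big)\ge\rho/2-\rho/4=\rho/4.$$
Given also trial $h$, the variable $a^\top v_h$ is therefore Gaussian with standard deviation at least $\rho/4$. The third condition has probability at most $8/(200\sqrt{2\pi})<0.02$.

Each trial thus succeeds with conditional probability at most $1/40$. So $\mathbb E_a\,g_Y(a)^{n_0}\le40^{-n_0}$, and Markov's inequality gives $\Pr_a(g_Y(a)\ge1/20)\le2^{-n_0}$.

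The actual row $a_i$ is independent of $(a_1,\dots,a_{i-1},u,U)$. By (F4),
$$\Pr(\mathcal S_i)\le\frac1{20}+\frac{I(a_i;\sigma\mid a_1,\dots,a_{i-1},u,U)+1}{n_0}.$$
By the chain rule, the information terms sum over $i$ to at most $M$. Since $M/\tau\le d/4000$ and $n_0\ge d/201$, claim (5) follows.

**Step 3: summing the losses.** Define
$$\mathrm{err}_i=\|P_V(v-u)\|+|a_i^\top v+\sqrt n\,v_i'|.$$
By (3), (5) and $\Pr(\mathcal G)\ge3/4$, the event that $\mathcal G$ holds and $\mathrm{err}_i\ge\rho/200$ has probability at least $1/2$ on average over $i$.

The position of the test in segment $i$ is independent of $(v,v',u,A,V)$. With probability $1/b$ it equals $j$, and the loss in that round is $|a_i^\top v+\sqrt n\,v_i'|/(4\sqrt n)$. With probability at least $1/2$ it is later than $j$, and the expected loss in round $j$ is
$$\epsilon\,\mathbb E_\theta|\theta^\top(v-u)|\ge\frac{\epsilon\,\|P_V(v-u)\|}{2\sqrt n}.$$
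Since $\epsilon\ge1/b$, this round contributes at least $\mathbb E[\mathbf 1_{\mathcal G}\,\mathrm{err}_i]/(4b\sqrt n)$ to $\mathbb E[\mathbf 1_{\mathcal G}R(T)]$.

All losses are nonnegative. Summing over $i$, over $j\le b/2$ and over the phases gives
$$\mathbb E[\mathbf 1_{\mathcal G}R(T)]\ge\frac{L\tau\rho}{3200\sqrt n}\ge c_J\frac{\tau k^{J/2}}{\sqrt d}\ge c_J'\frac{\tau\sqrt{L_0}}{\sqrt d}=\frac{c_J'}2\sqrt{\tau/d}\,(T\Delta)^{1/4},$$
where $c_J,c_J'>0$ depend only on $J$. Averaging over the learner's random string, some fixed sequence in $\mathcal G$ has at least this expected regret. ∎

### A.5 Proof of Proposition 1

We repeat the argument of [12]. Let $\lambda=\sqrt\Delta$ and $S_0=0$. Obtain $S_t$ from $S_{t-1}+x_tx_t^\top$ by subtracting its $2\tau$-th eigenvalue $\delta_t$ (zero if $2\tau>d$) from all nonzero eigenvalues. Then $S_t$ has rank below $2\tau$, and $\sum_t\delta_t\le\Delta/\tau$ [11].

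Put $H_t=\lambda I+S_t$ and $\widehat H_t=H_{t-1}+x_tx_t^\top\succeq H_t$. Start from $\beta_1=0$. Let $\beta_{t+1}$ be the $\widehat H_t$-norm projection of $\beta_t+2\operatorname{sign}(e_t)\widehat H_t^{-1}x_t$ onto the unit ball. Then
$$\|\beta_{t+1}-\beta_*\|_{H_t}^2\le\|\beta_t-\beta_*\|_{H_{t-1}}^2+e_t^2-4|e_t|+4x_t^\top\widehat H_t^{-1}x_t,$$
$$x_t^\top\widehat H_t^{-1}x_t\le\log\frac{\det\widehat H_t}{\det H_{t-1}}\le\log\frac{\det H_t}{\det H_{t-1}}+\frac{2\tau\delta_t}\lambda.$$
Since $|e_t|\le2$, summing gives $2R(T)\le\lambda+8\tau\log(1+T)+8\Delta/\lambda$.

These estimates and the bound on $\sum_t\delta_t$ telescope quantities that are $\operatorname{poly}(d,T)$-Lipschitz in the state. Storing $\beta_t$ and a factor of $S_t$ with $O(\ell)$ bits per entry therefore changes the bound by $O(1)$. ∎

### A.6 Proof of Lemma 1

We first record a property of the projection, following [4, 19]. Let $Y$ be a fixed matrix with $d$ rows and at most $T$ columns, such that $\|Y\|\le1$ and $\|Y\|_F^2\le7\tau$. The norm of each row of $HDY$ is a convex, $d^{-1/2}$-Lipschitz function of the signs, with mean at most $\sqrt{7\tau/d}$. By (F2), all squared row norms are $O((\tau+\ell)/d)$ with high probability. Apply (F3) to the outer products of the sampled rows, and to their squared norms divided by their mean. If $c_0$ is large enough, then except with probability $(dT)^{-6}$,
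$$\|Y^\top\Pi^\top\Pi Y-Y^\top Y\|\le\tfrac12,\qquad\text{and}\qquad\|\Pi Y\|_F^2\ge\tfrac12\|Y\|_F^2\ \text{ if }\|Y\|_F\ge1. \tag{6}$$

Draw a projection in advance for each possible starting round of an epoch. Fix such a round. Let $\bar C$ contain the features from that round until $\tilde r(\bar C^\top\bar C)$ first reaches $6\tau$, or until round $T$. One row increases $\tilde r$ by at most one, so $\tilde r(\bar C^\top\bar C)\le7\tau$.

Put $\Gamma=\bar C\bar C^\top$, $\widetilde\Gamma=\bar C\Pi^\top\Pi\bar C^\top$ and $Y=\bar C^\top(\Gamma+\mu I)^{-1/2}$. Then (6) gives
$$\tfrac12(\Gamma+\mu I)\preceq\widetilde\Gamma+\mu I\preceq\tfrac32(\Gamma+\mu I). \tag{7}$$
If $\tilde r(\Gamma)\ge6\tau$, then
$$\tilde r(\widetilde\Gamma)\ge\tfrac23\operatorname{tr}\big(\widetilde\Gamma(\Gamma+\mu I)^{-1}\big)=\tfrac23\|\Pi Y\|_F^2\ge2\tau.$$
Hence the actual epoch consists of an initial set of rows of $\bar C$. Taking a principal submatrix in (7) yields $CC^\top\preceq2ZZ^\top+\mu I$.

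Let $x_t^\perp$ be the component of $x_t$ orthogonal to the top $\tau$ eigenvectors of $X_T$. Applying (6) to single unit vectors gives $\|\Pi x_t\|^2\le2$ and $\|\Pi x_t^\perp\|^2\le2\|x_t^\perp\|^2$. We have used (6) at most $3T^2$ times, so the total failure probability is at most $(dT)^{-3}$.

A completed epoch satisfies
$$2\tau\le\tilde r(S)\le\tau+\frac1\mu\sum_{i>\tau}\lambda_i(S)\le\tau+\frac2\mu\sum_{t\in\text{epoch}}\|x_t^\perp\|^2.$$
There are therefore at most $1+2\Delta/(\tau\mu)$ epochs.

At the end of any epoch, $\tilde r(S)\le3\tau$ and $\|S\|\le2T$. The inequality $\log(1+x)\le\frac x{1+x}(1+\log(1+x))$ then gives
$$\sum_{t\in\text{epoch}}\log(1+h_t)=\log\det(I+S/\lambda)\le\log\det(I+S/\mu)=O(\tau\ell).$$
Finally, $h_t\le2/\lambda$, so $h_t\le(1+2/\lambda)\log(1+h_t)$. Summing over the epochs proves the lemma. ∎

### A.7 Proof of Lemma 2

Consider one epoch, with center $w$, label vector $y$ and $b=y-Cw$. Put $\alpha=(ZZ^\top+\lambda I)^{-1}b$ and $g=C^\top\alpha$. The optimal ridge objective is
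$$F=\min_v\big(\|b-Zv\|^2+\lambda\|v\|^2\big)=\lambda b^\top\alpha=\lambda\|Z^\top\alpha\|^2+\lambda^2\|\alpha\|^2.$$
Adding observation $t$ raises this minimum by $e_t^2/(1+h_t)$. Thus $F=\sum_{t\in\text{epoch}}e_t^2/(1+h_t)$; see also [24].

Since $y-Cu=b-C(u-w)$,
$$\|y-Cu\|^2\ge2\lambda\alpha^\top(y-Cu)-\lambda^2\|\alpha\|^2=F+\lambda\|Z^\top\alpha\|^2-2\lambda g^\top(u-w).$$
Lemma 1 gives $\|g\|^2\le2\|Z^\top\alpha\|^2+\mu\|\alpha\|^2$, and we have $\lambda^2\|\alpha\|^2\le F$. Therefore
$$\Big(1-\frac\mu{2\lambda}\Big)F\le\|y-Cu\|^2+2\lambda\Big(g^\top(u-w)-\tfrac14\|g\|^2\Big). \tag{8}$$

The identity $\lambda\alpha=b-Z(S+\lambda I)^{-1}q$ shows that step 3 of the algorithm adds $g_{\mathcal I}/2$ to $w_{\mathcal I}$. No action in the epoch depends on $\mathcal I$, so $\mathcal I$ is independent of $(w,g)$. Each coordinate belongs to $\mathcal I$ with probability $1/m$. Projection onto the unit ball does not increase the distance to $u$, so the new center $w^+$ satisfies
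$$\mathbb E_{\mathcal I}\|w^+-u\|^2\le\|w-u\|^2-\frac1m\Big(g^\top(u-w)-\tfrac14\|g\|^2\Big).$$
Substitute this into (8) and sum over the epochs, performing step 3 after the last one for the purpose of the analysis. The distances telescope to at most $\|u\|^2\le1$. The lemma follows from $(1-\mu/(2\lambda))^{-1}\le1+\mu/\lambda$. ∎

### A.8 Proof of Lemma 3

Fix $z$ and $r$. Let $u=z+r\xi$, $N=V^\perp$ and $a=P_N\xi$, and let $\phi$ be the standard Gaussian density on $N$. Given $V$ and $P_V\xi$, the state is independent of $a$. Hence $\mathbb Ef(u)\le\mathbb E\max_\sigma F_\sigma$, where
$$F_\sigma=\int_Nf_\sigma(u+rv)\,\phi(a+v)\,dv.$$

Realize $N$ as the range of a $D\times4s$ standard Gaussian matrix $G$, independent of $\xi$. Let $\mathcal E$ be the event that all singular values of $\bar G=8G/\sqrt D$ lie in $[2,16]$. By (F1), $\Pr(\mathcal E)\ge1-2e^{-D/32}\ge1/2$. By rotation invariance, $\mathcal E$ is independent of $(N,\xi)$.

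Let $\zeta\sim\mathcal N(0,I_{4s})$. On $\mathcal E$, the density of $\bar G\zeta$ on $N$ is at least $16^{-4s}(2\pi)^{-2s}e^{-\|v\|^2/8}$. Also, $\|a+v\|^2\ge\|v\|^2/4-\|a\|^2/3$. It follows that, on $\mathcal E$,
$$F_\sigma\le16^{4s}e^{\|a\|^2/6}H_\sigma,\qquad\text{where }H_\sigma=\mathbb E_\zeta f_\sigma(u+r\bar G\zeta).$$
Since $\|a\|^2\sim\chi^2_{4s}$, we have $\mathbb Ee^{\|a\|^2/3}=3^{2s}$. Cauchy–Schwarz and $s\ge2$ now give
$$\mathbb Ef(u)\le2\cdot16^{4s}3^s\,\big\|\max_\sigma H_\sigma\big\|_{L^2}\le2\cdot16^{4s}3^s\,2^{M/s}\max_\sigma\|H_\sigma\|_{L^s}. \tag{9}$$

To bound the last norm, take independent copies $\zeta_1,\dots,\zeta_s$, so that
$$\mathbb EH_\sigma^s=\mathbb E\prod_{i=1}^sf_\sigma(u+r\bar G\zeta_i).$$
Let $\delta_i$ be the distance from $\zeta_i$ to the span of its predecessors. Condition on $u$, on all the $\zeta$'s, and on $G\zeta_1,\dots,G\zeta_{i-1}$. Then $G\zeta_i$ is Gaussian with covariance $\delta_i^2I_D$. By the definition of $[\cdot]_s$, the $i$-th factor has conditional mean at most $[f_\sigma]_s\big(\sqrt D/(8r\delta_i)\big)^s$.

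The variables $\delta_i^2$ are independent and chi-squared, with $\nu=4s-i+1>3s$ degrees of freedom. Thus
$$\mathbb E\delta_i^{-s}=\frac1{(\nu-2)(\nu-4)\cdots(\nu-s)}\le(2s)^{-s/2}.$$
Integrating the factors from last to first, we obtain
$$\|H_\sigma\|_{L^s}\le[f_\sigma]_s\,r^{-s}\Big(\tfrac18\sqrt{D/(2s)}\Big)^s.$$
Substitute this into (9). Since $2^{1/s}\cdot16^4\cdot3/(8\sqrt2)\le2^{15}$, taking the supremum over $z$ and $r$ proves the lemma. ∎
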